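# Factorization and belief updating in possibilistic Markov networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Markov networks built on Fonck's conditional independence relation are studied, for finitely many variables with finite frames. For the minimum operator, we prove a Hammersley–Clifford theorem: all the distributions that are Markov for a graph are minima of clique tables if and only if the graph has no chordless cycle of length four. Longer chordless cycles are allowed, and no positivity is assumed. On these graphs, the Markov distributions are exactly those described by mutually exclusive rules on cliques. The same graphs characterize factorization into non-negative real tables for product-like T-norms. Finally, for Markov distributions under the minimum operator, exact belief updating takes time polynomial in the size of the clique tables on every graph, whatever its treewidth.

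## 1 Introduction

A probabilistic expert system stores its joint distribution as a family of small tables, attached to the cliques of a graph. Two results support this practice.

The first is the Hammersley–Clifford theorem: a strictly positive Markov distribution factorizes over the cliques (GRIMMETT (1973), BESAG (1974)). With zeros, the global Markov property guarantees factorization only on triangulated graphs (MOUSSOURIS (1974), LAURITZEN (1996)). Other graphs call for further conditions on the distribution (GEIGER, MEEK & STURMFELS (2006), KAHLE & SULLIVANT (2024)).

The second is that evidence can be propagated locally once the graph has been triangulated (LAURITZEN & SPIEGELHALTER (1988)). The cost is exponential in the treewidth, and under the exponential time hypothesis this is essentially unavoidable (KWISTHOUT, BODLAENDER & VAN DER GAAG (2010)).

FONCK (1994) defined a conditional independence relation in possibility theory, stronger than no-interactivity. She examined it for three types of conjunction and proposed it as a basis for Markov networks and inference networks. This proposal raises two questions: do the clique tables determine the distribution, and what does updating cost?

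The known answers rest on no-interactivity. For the minimum operator, the global Markov property implies factorization on triangulated graphs (see BORGELT, STEINBRECHER & KRUSE (2009)). VEJNAROVÁ (2000) observed that this fails on the cycle of length four. She left open both a possibilistic Hammersley–Clifford theorem and the treatment of the minimum operator. Inference in general min-based networks is NP-hard (BENFERHAT, LEVRAY & TABIA (2018)).

Here we answer both questions for Fonck's relation. With the minimum operator, the answers are as follows.

- The Markov property implies factorization if and only if the graph has no chordless cycle of length four. On such graphs, it is equivalent to a description by mutually exclusive rules on cliques (Theorem 3).
- On every graph, a Markov distribution can be updated exactly in polynomial time, without triangulation. The same holds for inference networks that satisfy their independence statements, and these statements can be tested in polynomial time (Theorems 4 and 5).
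- On graphs without chordless four-cycles, one can decide in polynomial time whether given clique tables are the marginals of a Markov distribution (Theorem 6).

These results have a price: the relation is strong, and many graphs are not the Markov network of any distribution. Among graphs without chordless four-cycles, we determine exactly which ones are.

Section 2 contains the combinatorial core of the paper, and section 3 recalls possibilistic independence. Factorization is treated in section 4 for the three types of conjunction, and belief updating in section 5. Section 6 concludes.

## 2 Local functions on a graph

Let $\mathbb X$ be a finite set of variables. Each $v\in\mathbb X$ has a finite frame $\Omega_v$ with at least two elements. We write $\Omega_A=\prod_{v\in A}\Omega_v$ and $\Omega=\Omega_{\mathbb X}$.

Let $G$ be an undirected graph on $\mathbb X$, and let $N(v)$ be the set of neighbours of $v$. A *clique* is any set of pairwise adjacent variables, possibly empty. The set of maximal cliques is $\mathcal C$. A *square* is a chordless cycle of length four, and $G$ is *square-free* if it has none.

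For $x\in\Omega$ and $A\subseteq\mathbb X$, the *box* $[x_A]$ is the set of configurations that agree with $x$ on $A$. It is a *clique box* if $A$ is a clique, and a *$(u,v)$-plane* if $A=\mathbb X\setminus\{u,v\}$. On a plane, a function $g$ is a table $g(a,b)$, whose rows are indexed by the values of $u$ and columns by those of $v$. If $g$ is real, its *mixed differences* are the numbers
$$g(a,b)-g(a',b)-g(a,b')+g(a',b').$$

**Definition 1** A real function on $\Omega$ is a *clique sum* if it is a sum of functions, each depending only on the variables of a clique.

The next property is the classical inversion argument of GRIMMETT (1973).

**Property 1** A real function $g$ is a clique sum if and only if its mixed differences vanish on every plane of two non-adjacent variables. In this case, for any $o\in\Omega$,
$$g(x)=\sum_{K\text{ clique}}\mu(K)\,g(x_K,o_{\mathbb X\setminus K}),\qquad \mu(K)=\sum_{L\text{ clique},\ L\supseteq K}(-1)^{|L\setminus K|}.\tag{1}$$

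**Proof** The condition is clearly necessary. Conversely, Möbius inversion gives $g=\sum_{L\subseteq\mathbb X}g_L$, with
$$g_L(x)=\sum_{K\subseteq L}(-1)^{|L\setminus K|}g(x_K,o_{\mathbb X\setminus K}).$$
If $L$ contains two non-adjacent variables, the terms of $g_L$ group into mixed differences, so $g_L=0$. Collecting the remaining terms gives (1). ∎

We borrow the notions of sensitivity and certificate from the complexity of Boolean functions (NISAN & SZEGEDY (1994)). Partitions into boxes are known there as unambiguous certificates (see BEN-DAVID, HATAMI & TAL (2016)).

**Definition 2** Let $f$ be a function from $\Omega$ into any set.

- A variable $v$ is *sensitive* at $x$ if $f(x)$ can be changed by changing $x_v$ alone. The set of such variables is $S_f(x)$.
- The function $f$ is *$G$-local* if $S_f(x)$ is a clique for every $x$.
- A set $A$ *certifies* $x$ if $f$ is constant on $[x_A]$.

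If $A$ certifies $x$, then $S_f(x)\subseteq A$.

**Property 2** The following statements are equivalent:

(a) $f$ is $G$-local;

(b) on every plane of two non-adjacent variables, $f$ depends on at most one of them;

(c) the indicator of every level set of $f$ is a clique sum.

**Proof** If a plane has a non-constant row and a non-constant column, both variables are sensitive where they cross. Thus (a) implies (b). By Property 1, (b) implies (c).

If $u$ and $v$ are both sensitive at $x$, the indicator of $\{f=f(x)\}$ has a mixed difference equal to $1$ or $2$ on the $(u,v)$-plane through $x$. Thus (c) implies (a). ∎

**Property 3** Let $f$ be $G$-local and $v\in S_f(x)$. Let $U\subseteq S_f(y)$ consist of one or two variables, none equal or adjacent to $v$. Then $x$ and $y$ differ on some variable that is adjacent to $v$ and to every element of $U$.

**Proof** Let $g$ be the indicator of a level set of $f$. It is a clique sum. Its difference between two given values of a variable $w$ only involves terms whose clique contains $w$. Hence the sensitivity of $w$ for $f$ depends only on the values taken on $N(w)$. In the same way, a given mixed difference of $g$ in $w,w'$ depends only on the values taken on $N(w)\cap N(w')$.

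Suppose that the conclusion fails. Let $y'$ be obtained from $y$ by giving the variables of $N(v)$ their values in $x$. Then $y'$ agrees with $y$ on $U$ and on all variables adjacent to every element of $U$.

If $U=\{w\}$, both $v$ and $w$ are sensitive at $y'$. This is impossible, since they are not adjacent.

If $U=\{w,w'\}$, the indicator of $\{f=f(y)\}$ has a non-zero mixed difference on the $(w,w')$-plane through $y$, hence also on the one through $y'$. So $w$ is sensitive at some point of the latter plane. This point agrees with $x$ on $N(v)$, so $v$ is sensitive there too. This is again impossible. ∎

The case $|U|=2$ resembles the triangle condition of weakly modular graphs (see BANDELT & CHEPOI (2008)). Together with the absence of squares, it yields the main step.

**Property 4** Let $G$ be square-free, $f$ be $G$-local and $v\in S_f(x)$. Suppose that $K\cup\{v\}$ certifies $x$, for some clique $K$ not containing $v$. Then some clique certifies $x$.

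**Proof** For $w\notin N(v)\cup\{v\}$, put $Q_w=N(v)\cap N(w)$. This set is a clique, since two non-adjacent elements of it would form a square with $v$ and $w$. We shall use the following fact twice.

(∗) *Let $w,w'\notin N(v)\cup\{v\}$ be equal or adjacent, and let $Q\subseteq N(v)$ be a clique. Then one of the sets $Q\cap Q_w$ and $Q\cap Q_{w'}$ contains the other.*

Indeed, elements $a\in (Q\cap Q_w)\setminus Q_{w'}$ and $b\in (Q\cap Q_{w'})\setminus Q_w$ would give the square $a,w,w',b$.

Among the cliques $K$ satisfying the hypothesis, choose one for which $M=K\setminus N(v)$ is as small as possible. If $M$ is empty, then $K\cup\{v\}$ is a clique and we are done. Suppose that $M$ is not empty, and put
$$W=\bigcap_{w\in M}Q_w .$$
Then $W\cup M$ is a clique containing $K$, so $W\cup M\cup\{v\}$ certifies $x$.

Every $w\in M$ is sensitive at some point of $[x_W]$. Otherwise $W\cup(M\setminus\{w\})\cup\{v\}$ would still certify $x$, contradicting the choice of $K$.

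Fix $w_0\in M$. By (∗), the sets $Q_{w_0}\cap Q_w$, for $w\in M$, form a chain. Their intersection is $W$, so there is $w_1\in M$, possibly equal to $w_0$, such that
$$Q_{w_0}\cap Q_{w_1}=W.\tag{2}$$

Define a graph $H$ on $\mathbb X\setminus W$ by joining two variables when both are sensitive at the same point of $[x_W]$. The restriction of $f$ to $[x_W]$ is $H$-local by construction.

There is a variable $z\notin W$ which is equal or $H$-adjacent to each of $w_0$ and $w_1$. If $w_0$ and $w_1$ are themselves equal or $H$-adjacent, take $z=w_0$. If not, Property 3, applied to this restriction and to $H$, gives them a common neighbour in $H$.

We thus have points $y^0,y^1\in[x_W]$ with
$$\{z,w_i\}\subseteq S_f(y^i),\qquad i=0,1.$$
In particular, $z$ is equal or adjacent in $G$ to each $w_i$, so $z\ne v$. Moreover $z\notin N(v)$, for otherwise $z$ would belong to $Q_{w_0}\cap Q_{w_1}=W$.

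Now apply Property 3 to $f$ and $G$, with $U=\{z,w_i\}$. It shows that $x$ and $y^i$ differ on some variable of $Q_z\cap Q_{w_i}$. As they agree on $W$, neither $Q_z\cap Q_{w_0}$ nor $Q_z\cap Q_{w_1}$ is contained in $W$.

But by (∗), with $Q=Q_z$, one of these two sets is contained in the other, and hence in $W$ by (2). This contradiction proves that $M$ is empty. ∎

**Theorem 1** Let $G$ be square-free. A function $f$ is $G$-local if and only if $\Omega$ can be partitioned into clique boxes on each of which $f$ is constant.

**Proof** If such a partition exists, every point is certified by a clique, so $f$ is $G$-local. We prove the converse by induction on $|\mathbb X|$, the case $\mathbb X=\emptyset$ being trivial.

First, let $h$ be any $G$-local function and $v\in S_h(x)$. The restriction of $h$ to $[x_{\{v\}}]$ is local for the square-free graph $G-v$. The induction hypothesis gives a clique $K$ of $G-v$ such that $K\cup\{v\}$ certifies $x$. By Property 4:

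(∗∗) *For every $G$-local function, every point having a sensitive variable is certified by a clique.*

Now choose a maximal family $\mathcal B$ of pairwise disjoint clique boxes on which $f$ is constant. Suppose that it does not cover $\Omega$.

Define $h$ by giving each box of $\mathcal B$ a new value of its own, and by putting $h=f$ on the uncovered points. A level set of $h$ is either a clique box, or a level set of $f$ from which some disjoint clique boxes have been removed. In both cases its indicator is a clique sum. By Property 2, $h$ is $G$-local.

Let $Z$ be the level set of $h$ through an uncovered point. It is disjoint from the boxes of $\mathcal B$, and $f$ is constant on it.

If $Z=\Omega$, then $Z$ is itself a clique box. Otherwise, by moving from $Z$ to its complement one variable at a time, we find a point of $Z$ with a sensitive variable for $h$. By (∗∗), this point lies in a clique box contained in $Z$. In both cases a box can be added to $\mathcal B$, a contradiction. ∎

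In particular, if $G$ is square-free and $f$ is real and $G$-local, then
$$\max_{C\in\mathcal C}\ \min_{[x_C]}f\;=\;f(x)\;=\;\min_{C\in\mathcal C}\ \max_{[x_C]}f\qquad(x\in\Omega).\tag{3}$$
Indeed, $\min_{[x_C]}f\le f(x)\le\max_{[x_C]}f$ for every $C$, with equalities when $C$ certifies $x$.

The hypothesis on $G$ cannot be weakened, as the support used by MOUSSOURIS (1974) shows.

**Example 1** Let $v_1,v_2,v_3,v_4$ be a square of $G$, and let $\varepsilon_i$ map $\Omega_{v_i}$ onto $\{-1,1\}$. Put
$$\rho=\tfrac12+\tfrac14\big(\varepsilon_2(\varepsilon_1+\varepsilon_3)+\varepsilon_4(\varepsilon_3-\varepsilon_1)\big).$$
Exactly one of $\varepsilon_1+\varepsilon_3$ and $\varepsilon_3-\varepsilon_1$ vanishes, so $\rho$ takes the values $0$ and $1$. It is a clique sum, hence $G$-local.

A clique misses one of $v_1,v_3$ and one of $v_2,v_4$. If it misses $v_2$, we can arrange $\varepsilon_1=\varepsilon_3$ and then change $\rho$ through $\varepsilon_2$. If it misses $v_4$, we can arrange $\varepsilon_1=-\varepsilon_3$ and use $\varepsilon_4$. Thus $\rho$ takes both values on every clique box.

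## 3 Possibility distributions

A *possibility distribution* is a function $\pi:\Omega\to[0,1]$ with maximum $1$. Its marginal on $A$ is $\pi_A(x_A)=\max_{[x_A]}\pi$. We also use the *guaranteed possibility* $\delta_A(x_A)=\min_{[x_A]}\pi$ (see DUBOIS & PRADE (1998)).

Conditioning depends on a conjunction $c$. Let $\varphi$ be an increasing bijection of $[0,1]$. The three types considered by FONCK (1994) give the following rules.

- Lukasiewicz-like T-norm: $\varphi(\pi_{A|B})=\varphi(\pi_{A\cup B})-\varphi(\pi_B)+1$.
- Product-like T-norm: $\varphi(\pi_{A|B})=\varphi(\pi_{A\cup B})/\varphi(\pi_B)$ where $\pi_B>0$, and $\pi_{A|B}=1$ elsewhere.
- Minimum operator (HISDAL (1978)): $\pi_{A|B}=\pi_{A\cup B}$ where $\pi_{A\cup B}<\pi_B$, and $\pi_{A|B}=1$ elsewhere.

**Definition 3** (FONCK (1994)) For disjoint sets $A,B,C$, we have $(A,B,C)\in I^c_\pi$ when
$$\pi_{A|B\cup C}=\pi_{A|C}\quad\text{and}\quad\pi_{B|A\cup C}=\pi_{B|C}.$$

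**Definition 4** The distribution $\pi$ is *Markov for $G$* if $(\{u\},\{v\},\mathbb X\setminus\{u,v\})\in I^c_\pi$ for all distinct non-adjacent $u,v$. It is *globally Markov* if $(A,B,C)\in I^c_\pi$ whenever $C$ separates $A$ from $B$ in $G$.

## 4 Factorization of Markov distributions

We take the three types of conjunction in turn.

### 4.1 Lukasiewicz-like T-norms

This case is the classical one, and is included for comparison.

**Property 5** For any graph $G$, $\pi$ is Markov for $G$ if and only if $\varphi(\pi)$ is a clique sum.

**Proof** Put $q=\varphi(\pi)$, and consider a plane of two non-adjacent variables. Independence implies that $q(a,b)-\max_{a'}q(a',b)$ does not depend on $b$, so the mixed differences vanish. Conversely, if $q(a,b)=r(a)+s(b)$, both conditional distributions of the first variable have image $r(a)-\max r+1$ under $\varphi$, and symmetrically for the second. Property 1 concludes. ∎

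### 4.2 Product-like T-norms

For strictly positive distributions, the same proof shows that $\pi$ is Markov if and only if $\log\varphi(\pi)$ is a clique sum. With zeros, the graph matters.

**Theorem 2** Let $c$ be a product-like T-norm. The following statements are equivalent:

(a) $G$ is square-free;

(b) every distribution $\pi$ that is Markov for $G$ satisfies $\varphi(\pi)=\prod_{C\in\mathcal C}\psi_C$, for some non-negative real tables $\psi_C$ on $\Omega_C$.

**Proof** Let $\pi$ be Markov, put $q=\varphi(\pi)$, and consider a $(u,v)$-plane with $u,v$ non-adjacent. If $q$ is positive on this plane, the mixed differences of $\log q$ vanish, as in Property 5.

Suppose instead that $q(a,b)=0$.

- If column $b$ is zero, the conditional distribution of $u$ equals $1$ in this column, hence in every column. So all columns are constant.
- Otherwise, the conditional distribution of $u$ is $0$ at $(a,b)$, hence along row $a$. So this row is zero, and by the symmetric argument all rows are constant.

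Thus, on a plane containing a zero, $q$ depends on at most one variable.

Let $\chi$ be the indicator of $\{q>0\}$, and let $\tilde q$ be obtained from $q$ by replacing each zero with $1$. By Properties 2 and 1, $\chi$ is $G$-local and $\log\tilde q$ is a clique sum. If $G$ is square-free, (3) shows that $\chi$ is the product of its marginals on the maximal cliques. Since $q=\chi\tilde q$, we obtain (b).

If $G$ has a square, take $\rho$ from Example 1. On each plane of non-adjacent variables it depends on at most one of them, so it is Markov. Every clique box contains a point where $\rho=1$, so all tables in a factorization would be positive. This is impossible, since $\rho$ has zeros. ∎

### 4.3 Minimum operator

The first property restates Property 7 of FONCK (1994). It shows that independence is here a context-specific notion, in the spirit of BOUTILIER, FRIEDMAN, GOLDSZMIDT & KOLLER (1996).

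**Property 6** We have $(A,B,C)\in I^{\min}_\pi$ if and only if, for each $x_C$, the table $p(a,b)=\pi_{A\cup B\cup C}(a,b,x_C)$ depends only on $a$ or only on $b$.

**Proof** If $p$ depends only on $a$, the two conditional distributions of $A$ coincide, and those of $B$ both equal $1$. The other case is symmetric.

Conversely, assume independence. Suppose that some column $b$ is not constant, and pick $a$ with $p(a,b)<\max_{a'}p(a',b)$. The conditional degree of $a$ is then $p(a,b)<1$, and it is the same in every column. Hence row $a$ is constant, and no column is constant.

Symmetrically, if some row is not constant, then no row is constant. As row $a$ is constant, all rows are. ∎

**Property 7** For the minimum operator and any graph $G$, the following are equivalent: $\pi$ is Markov, $\pi$ is globally Markov, and $\pi$ is $G$-local.

**Proof** Properties 2 and 6 show that $\pi$ is Markov if and only if it is $G$-local. The global property clearly implies the Markov property.

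Let $\pi$ be $G$-local, and let $C$ separate $A$ from $B$. Split $\mathbb X\setminus C$ into $A'\supseteq A$ and $B'\supseteq B$, with no edge between them. All common neighbours of $u\in A'$ and $v\in B'$ lie in $C$. By Property 3, we cannot have $u$ sensitive at one point of $[x_C]$ and $v$ sensitive at another, or at the same one.

So on $[x_C]$, $\pi$ depends only on $A'$ or only on $B'$. Marginalization preserves this, and Property 6 applies. ∎

We can now state the main result.

**Theorem 3** Let $c=\min$. If $G$ is square-free, the following statements are equivalent for any possibility distribution $\pi$:

(a) $\pi$ is Markov for $G$;

(b) $\pi$ is globally Markov for $G$;

(c) $\Omega$ has a partition into clique boxes on each of which $\pi$ is constant;

(d) $\displaystyle\pi=\min_{C\in\mathcal C}\pi_C=\max_{C\in\mathcal C}\delta_C$.

If $G$ is not square-free, some globally Markov distribution is not a minimum of tables on the cliques of $G$.

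**Proof** Statements (a), (b) and (c) are equivalent by Property 7 and Theorem 1. They imply (d) by (3).

Assume (d), and let $g_\alpha$ be the indicator of the cut $\{\pi\ge\alpha\}$. If $\pi(x)\ge\alpha$, some $C$ has $\delta_C(x_C)\ge\alpha$. If $\pi(x)<\alpha$, some $C$ has $\pi_C(x_C)<\alpha$. In both cases $C$ certifies $x$ for $g_\alpha$. So $g_\alpha$ is $G$-local, hence a clique sum. The level sets of $\pi$ are differences of cuts, so Properties 2 and 7 give (a).

If $G$ has a square, the distribution $\rho$ of Example 1 is globally Markov by Property 7. If $\rho=\min_C\psi_C$, then $\psi_C\ge\rho_C\equiv1$ for each $C$. This gives $\rho\equiv1$, a contradiction. ∎

Statement (c) describes $\pi$ by mutually exclusive and exhaustive rules "if the clique $K$ takes the value $x_K$, the degree of possibility is $\alpha$". The degrees may be chosen freely, provided that the largest is $1$.

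**Remark** Theorem 3 fails for no-interactivity, which only requires $\pi_{A\cup B\cup C}=\min(\pi_{A\cup C},\pi_{B\cup C})$. Take Example 1 on four binary variables. Insert between $v_4$ and $v_1$ a variable $v_5$, and give degree $0$ to the configurations where it differs from $v_4$. Every separation in the resulting five-cycle is a no-interactivity statement. Yet the edge marginals only express that $v_5$ equals $v_4$.

By Property 7, each $\pi$ has a smallest graph for which it is Markov: two variables are joined when both are sensitive at the same point. We call it the *Markov network of $\pi$*.

**Property 8** Let $c=\min$. A square-free graph is the Markov network of some distribution, on suitable frames, if and only if its edges are covered by a family of pairwise intersecting cliques.

**Proof** Take the cliques that define the boxes in Theorem 3(c). They intersect pairwise, because the boxes are disjoint. Two variables sensitive at $x$ both belong to the clique of the box containing $x$, so every edge is covered.

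Conversely, let $K_1,\dots,K_m$ be such a family of non-empty cliques, and take all frames equal to $\{0,\dots,m+1\}$. The boxes
$$B_i=\{x:\ x_v=i\text{ for all }v\in K_i\}$$
are pairwise disjoint. So $\pi=1-\sum_i\mathbf 1_{B_i}$ is a clique sum with values $0$ and $1$, and it is Markov. At the point equal to $i$ on $K_i$ and to $0$ elsewhere, all variables of $K_i$ are sensitive. Hence no edge can be removed. ∎

**Example 2** A path on four variables is not the Markov network of any distribution. On the other hand, take any graph with no cycle of length three or four, and add a variable adjacent to all the others. The result is square-free and is a Markov network. Such networks have cliques of size at most three and arbitrarily large treewidth.

## 5 Belief updating

Let evidence be given by functions $e_v:\Omega_v\to[0,1]$. With the minimum operator, *belief updating* is the computation, for each variable $u$ and each value $a$, of
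$$\max_{x:\ x_u=a}\ \min\Big(\pi(x),\ \min_v e_v(x_v)\Big).$$

Put $\Pi(E)=\max_E\pi$, with $\Pi(\emptyset)=0$. The above number is the maximum of $\min(\beta,\Pi(E^\beta))$, where $\beta$ runs through the values of the evidence and
$$E^\beta=\{x:\ x_u=a,\ e_v(x_v)\ge\beta\text{ for all }v\}.$$
It is therefore enough to compute $\Pi(E)$ for product sets $E=\prod_vE_v$.

Our method is to count the points of $E$ that have each degree. If $g=\sum_ig_i(x_{A_i})$ is a sum of tabulated functions, then
$$\sum_{x\in E}g(x)=\sum_i\Big(\prod_{v\notin A_i}|E_v|\Big)\sum_{x_{A_i}\in E_{A_i}}g_i(x_{A_i}).\tag{4}$$
The cost of this formula does not depend on how the sets $A_i$ overlap. Degrees will only be compared with one another, and all arithmetic is on integers.

### 5.1 Markov networks

Fix $o\in\Omega$. The *sections* of $\pi$ are the tables $x_C\mapsto\pi(x_C,o_{\mathbb X\setminus C})$, for $C\in\mathcal C$. Their total size is $T=\sum_{C\in\mathcal C}|\Omega_C|$. If $\pi$ is given as a minimum of clique tables, its sections are obtained in polynomial time.

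**Theorem 4** Let $c=\min$, let $G$ be any graph, and let $\pi$ be Markov for $G$. The sections determine $\pi$, and belief updating can be carried out from them in time polynomial in $T$.

**Proof** By Properties 7 and 2, the indicator of $\{\pi=\alpha\}$ is a clique sum for every $\alpha$. Formula (1) expresses it through the values $\pi(x_K,o_{\mathbb X\setminus K})$, which all appear in the sections. Hence the sections determine $\pi$ and contain all its degrees.

By (4), the number of points of $E$ with degree $\alpha$ is
$$\sum_{K\text{ clique}}\mu(K)\Big(\prod_{v\notin K}|E_v|\Big)\ \big|\{x_K\in E_K:\ \pi(x_K,o_{\mathbb X\setminus K})=\alpha\}\big|.$$
Then $\Pi(E)$ is the largest $\alpha$ for which this number is positive.

There are at most $\sum_{C\in\mathcal C}2^{|C|}\le T$ cliques, each with at most $T$ configurations, and at most $T$ degrees. Also $|\mu(K)|\le T$ and $\log_2|\Omega|\le T$, so the integers have polynomial length. ∎

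**Remark** The two other types of conjunction behave differently, by a standard reduction. Let $H$ have $m$ edges and no cycle of length three or four. Add a variable $z$ adjacent to all the others, take binary frames, and put
$$k(x)=x_z\cdot|\{\text{edges }uv\text{ of }H:\ x_u=x_v\}|.$$
Define $\varphi(\pi)=1-k/(m+1)$ in the Lukasiewicz-like case and $\varphi(\pi)=2^{-k}$ in the product-like case. Then $\pi$ is Markov by sections 4.1 and 4.2, and $\varphi(\Pi(x_z=1))$ determines the size of a maximum cut of $H$.

Computing this size is NP-hard (GAREY, JOHNSON & STOCKMEYER (1976)). It remains so without short cycles, since subdividing every edge twice adds exactly twice the number of edges to it. So for these conjunctions, with degrees given through $\varphi$, marginalization is NP-hard even on square-free graphs with cliques of size three.

### 5.2 Inference networks

Number the variables $1,\dots,n$. An *inference network* consists of parent sets $P_j\subseteq\{1,\dots,j-1\}$ and tables $\psi_j(x_j,x_{P_j})$ with values in $[0,1]$, such that $\max_{x_j}\psi_j=1$ for each $x_{P_j}$. It defines $\pi=\min_j\psi_j$. Its *independence statements* are the triplets
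$$(\{j\},\ \{1,\dots,j-1\}\setminus P_j,\ P_j).$$

**Theorem 5** One can decide, in time polynomial in the size of the tables, whether all the independence statements of an inference network belong to $I^{\min}_\pi$. If they do, belief updating takes polynomial time.

**Proof** Put $p_0=1$ and $p_j=\min_{i\le j}\psi_i$, so that $p_j$ is the marginal of $\pi$ on $\{1,\dots,j\}$. By Property 6, the $j$-th statement holds if and only if, on each box $B=[x_{P_j}]$, $p_j$ depends only on $x_j$ or does not depend on $x_j$.

We have $p_j=\min(p_{j-1},\psi_j)$ and $p_{j-1}=\max_{x_j}p_j$. These two alternatives are therefore respectively equivalent to
$$p_{j-1}\text{ is constant on }B,\qquad\text{and}\qquad \max_Bp_{j-1}\le\min_{x_j}\psi_j(x_j,x_{P_j}).\tag{5}$$

Consider the function
$$d_{j,\alpha}=\mathbf 1_{\{p_j=\alpha\}}-\mathbf 1_{\{p_{j-1}=\alpha\}}.$$
On $B$, it depends only on $x_j$ in the first case, and vanishes in the second. So when the $j$-th statement holds, $d_{j,\alpha}$ depends only on $P_j\cup\{j\}$. It can be tabulated by giving arbitrary values to the other variables.

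Suppose that the statements of index less than $j$ have been verified. Then
$$\mathbf 1_{\{p_{j-1}=\alpha\}}=\mathbf 1_{\{p_0=\alpha\}}+\sum_{i<j}d_{i,\alpha}.$$
All degrees are entries of the tables, so (4) lists the degrees that $p_{j-1}$ takes on each box $B$. This decides (5), and hence the $j$-th statement. If all $n$ statements hold, the same formula for $p_n=\pi$ gives $\Pi(E)$. ∎

### 5.3 Building a network from clique tables

The last result combines factorization and counting.

**Theorem 6** Let $c=\min$ and let $G$ be square-free. Let a possibility distribution $\psi_C$ on $\Omega_C$ be given for each $C\in\mathcal C$. At most one distribution is Markov for $G$ and has these marginals, and its existence can be decided in time polynomial in $T$.

**Proof** By Theorem 3, the only candidate is $\pi=\min_C\psi_C$. For each degree $\alpha$ in the tables, let $g_\alpha$ be the right-hand side of (1), computed from the indicator of $\{\pi\ge\alpha\}$. It is an integer-valued clique sum. We perform two tests:

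(i) $\sum_{x\in\Omega}g_\alpha(x)(g_\alpha(x)-1)=0$;

(ii) for all $C$ and $x_C$, the sum of $g_\alpha$ over $[x_C]$ is positive if and only if $\psi_C(x_C)\ge\alpha$.

Both take polynomial time by (4), since each term of $g_\alpha^2$ depends on the union of two cliques.

If the required distribution exists, it equals $\pi$. Then $g_\alpha$ is the indicator of its cut, and the tests succeed.

Conversely, suppose that they succeed. By (i), $g_\alpha$ takes only the values $0$ and $1$, so it is $G$-local. By (ii), its marginal on $C$ is the indicator of $\{\psi_C\ge\alpha\}$. Formula (3) then shows that $g_\alpha$ is the indicator of $\{\pi\ge\alpha\}$.

Thus the cuts of $\pi$ have clique sums as indicators, and $\pi_C$ has the same cuts as $\psi_C$. So $\pi$ has the given marginals, and it is Markov by Properties 2 and 7. ∎

## 6 Conclusion

We have determined the graphs on which Fonck's Markov property forces factorization. For the minimum operator, and for product-like T-norms with real tables, the only obstruction is a chordless cycle of length four.

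For the minimum operator, the Markov distributions on square-free graphs are the bases of mutually exclusive rules on cliques. Their clique marginals can be recognized in polynomial time. Markov distributions can also be updated in polynomial time on every graph, a property that the two other types of conjunction lack unless P = NP.

Two questions remain for graphs with squares: which of them are Markov networks, and whether their Markov distributions admit a description as explicit as that of Theorem 3.

## References

BANDELT, H.-J. & CHEPOI, V. (2008). Metric graph theory and geometry: a survey. *Contemporary Mathematics* 453, 49–86.

BEN-DAVID, S., HATAMI, P. & TAL, A. (2016). Low-sensitivity functions from unambiguous certificates. arXiv:1605.07084.

BENFERHAT, S., LEVRAY, A. & TABIA, K. (2018). Possibilistic networks: MAP query and computational analysis. *Proc. ICTAI 2018*, 916–923.

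BESAG, J. (1974). Spatial interaction and the statistical analysis of lattice systems. *J. Roy. Statist. Soc. B* 36, 192–236.

BORGELT, C., STEINBRECHER, M. & KRUSE, R. (2009). *Graphical Models: Representations for Learning, Reasoning and Data Mining*, 2nd ed. Wiley.

BOUTILIER, C., FRIEDMAN, N., GOLDSZMIDT, M. & KOLLER, D. (1996). Context-specific independence in Bayesian networks. *Proc. UAI 1996*, 115–123.

DUBOIS, D. & PRADE, H. (1998). Possibility theory: qualitative and quantitative aspects. *Handbook of Defeasible Reasoning and Uncertainty Management Systems*, vol. 1. Kluwer.

FONCK, P. (1994). Conditional independence in possibility theory. *Proc. UAI 1994*, 221–226. arXiv:1302.6806.

GAREY, M. R., JOHNSON, D. S. & STOCKMEYER, L. (1976). Some simplified NP-complete graph problems. *Theoret. Comput. Sci.* 1, 237–267.

GEIGER, D., MEEK, C. & STURMFELS, B. (2006). On the toric algebra of graphical models. *Ann. Statist.* 34, 1463–1492.

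GRIMMETT, G. R. (1973). A theorem about random fields. *Bull. London Math. Soc.* 5, 81–84.

HISDAL, E. (1978). Conditional possibilities, independence and noninteraction. *Fuzzy Sets and Systems* 1.

KAHLE, T. & SULLIVANT, S. (2024). Lattice supported distributions and graphical models. arXiv:2411.03139.

KWISTHOUT, J., BODLAENDER, H. L. & VAN DER GAAG, L. C. (2010). The necessity of bounded treewidth for efficient inference in Bayesian networks. *Proc. ECAI 2010*, 237–242.

LAURITZEN, S. L. (1996). *Graphical Models*. Oxford University Press.

LAURITZEN, S. L. & SPIEGELHALTER, D. J. (1988). Local computations with probabilities on graphical structures and their application to expert systems. *J. Roy. Statist. Soc. B* 50, 157–224.

MOUSSOURIS, J. (1974). Gibbs and Markov random systems with constraints. *J. Statist. Phys.* 10, 11–33.

NISAN, N. & SZEGEDY, M. (1994). On the degree of Boolean functions as real polynomials. *Computational Complexity* 4, 301–313.

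VEJNAROVÁ, J. (2000). Conditional independence and Markov properties in possibility theory. *Proc. UAI 2000*. arXiv:1301.3900.
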